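\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathcal I}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}

\title{\bf Randomized Agglomeration for Selecting Valid Instrumental Variables with Many Endogenous Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a procedure that selects the valid instrumental variables (IVs) among $J$ candidates for $P$ endogenous regressors without enumerating the $\binom JP$ just-identified models. Its oracle property holds in finite samples and allows growing $J$ and $P$, weak IVs and rank-deficient subsets of IVs. The coefficients need only satisfy the plurality rule with a margin. The required margin, of order $\sqrt{P+\log J}$ standard errors, is minimax optimal. If $s$ IVs are invalid and the valid ones lead every competing group by $h$, the cost is $\prod_{i=0}^{P-1}(1+s/(h+i))$ times a polynomial, although $s$ and $h$ are unknown. Up to the polynomial, this is optimal among procedures that work by testing subsets of IVs.
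\end{abstract}

\section{Introduction}

Instrumental variables identify the effects of confounded treatments if they meet two conditions:
\begin{enumerate}[label=(\alph*)]
\item Relevance: together they move all the treatments.
\item Exclusion: they reach the outcome through the treatments only.
\end{enumerate}
When some candidates violate (b), the valid ones can still be found if they form the largest group that agrees on the effects. Apfel and Liang (2024) find this group, for $P$ regressors and $J$ candidates, by agglomerative hierarchical clustering (AHC) of all $\binom JP$ just-identified estimates, followed by Sargan tests. Their main theorem says that AHC selects consistently, so that two-stage least squares (2SLS) has the oracle limit. It holds $J$, $P$ and all coefficients fixed, and it requires every set of $P$ IVs to identify the model.

Earlier, Andrews (1999) obtained consistent selection by a search over all subsets of moments. For one regressor, Guo et al.\ (2018) and Windmeijer et al.\ (2021) avoid this search under the plurality rule, and Lin et al.\ (2024) allow many weak IVs. For several regressors, Liang et al.\ (2022) take nested medians of the just-identified estimates under a majority rule. The closest recent work is Mei et al.\ (2026). They formulate a generalized plurality rule that needs no rank condition on subsets, and they construct confidence intervals that are robust to selection errors, a problem we do not treat. They also keep $J$ and $P$ fixed and search over the just-identifying subsets.

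We strengthen the theorem of Apfel and Liang in three ways:
\begin{enumerate}
\item We prove selection and oracle properties in finite samples, for any $J$ and $P$, with no condition on the strength of any single IV. They cover designs on which AHC is inconsistent.
\item We show that our margin condition cannot be weakened. For fixed $J$ and $P$, a diverging margin is necessary and sufficient for locally uniform selection. For growing $J$ and $P$, the minimax threshold has order $\sqrt{P+\log J}$.
\item We replace the cost $\binom JP$ by a number that depends only on $P$, the number of invalid IVs and the lead of the valid group. For all values of these three parameters, we prove a matching lower bound for procedures based on testing subsets.
\end{enumerate}

The method draws on robust fitting and computational geometry. Fitting to random subsets and counting the observations that agree is the idea of Fischler and Bolles (1981). Chin et al.\ (2018) show that maximizing this count is NP-hard. With $s$ outliers they give algorithms of cost $(P+1)^s$ and $(s+1)^P$ times a polynomial; see also Matou\v sek (1995). Aronov and Har-Peled (2008) approximate the number of outliers by sampling. Adding constraints in random order follows Seidel (1991), and our Lemma \ref{lem:tail} is a version of the sampling bounds of G\"artner and Welzl (2001) and Campi and Garatti (2008). What we add to these tools is a stopping rule that gives exact recovery at a cost adapted to the unknown lead.

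Section \ref{sec:model} sets out the model, and Section \ref{sec:method} the method and its oracle properties. Section \ref{sec:limits} contains the lower bounds and Section \ref{sec:concl} closing remarks. Weak IVs are discussed in Appendix \ref{app:weak}. The theorems are proved in Appendix \ref{app:proofs}.

\section{Model and Assumptions}\label{sec:model}

We observe an outcome $y$ ($n\times1$), regressors $D$ ($n\times P$) and candidate IVs $Z$ ($n\times J$), with $1\le P<J\le n$. The Euclidean norm is $\|\cdot\|$. A set used as a subscript picks out the rows or columns belonging to those IVs, and $M_X$ is the projection off the columns of $X$.

\subsection{Model Setup}

As in Apfel and Liang (2024),
\[
y=D\beta+Z\alpha+u,\qquad D=Z\gamma+\varepsilon .
\]
The reduced form is $y=Z\Gamma+v$, with $\Gamma=\gamma\beta+\alpha$ and $v=u+\varepsilon\beta$. We call $(\beta,\gamma,\alpha)$ a \emph{design}. The valid IVs are $\V=\{j:\alpha_j=0\}$, and $\I$ is the complement. We write $g=|\V|\ge1$ and $s=|\I|$.

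Let $\gamma_j'$ be row $j$ of $\gamma$. IV $j$ contributes the equation $\Gamma_j=\gamma_j'b$ in $b\in\R^P$, and it is valid exactly when $\beta$ solves this equation. Let $\hat\Gamma,\hat\gamma$ be the OLS estimators and $\sigma_j^2=[(Z'Z)^{-1}]_{jj}$. The standardized residuals and estimation errors are
\[
r_j(b)=\frac{\hat\Gamma_j-\hat\gamma_j'b}{\sigma_j},\qquad
e_j=\frac1{\sigma_j}\begin{pmatrix}\hat\Gamma_j-\Gamma_j\\ \hat\gamma_j-\gamma_j\end{pmatrix}.
\]

\subsection{Assumptions}

\begin{assumption}\label{as:basic}
$Z$ has rank $J$, and $\beta$ lies in a known closed convex polyhedron $\B\subseteq\R^P$, possibly $\R^P$ itself.
\end{assumption}

\begin{assumption}\label{as:err}
Given $Z$, the errors are independent across observations. For all $i$, $t\in\R$ and $\lambda\in\R^{P+1}$,
\[
E[e^{tu_i}\mid Z]\le e^{\omega_u^2t^2/2},\qquad
E[e^{(v_i,\varepsilon_i')\lambda}\mid Z]\le e^{\omega^2\|\lambda\|^2/2}.
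\]
\end{assumption}

Assumption \ref{as:basic} is maintained throughout. Assumption \ref{as:err} is used only for finite-sample bounds. It allows heteroskedasticity and any correlation among the IVs.

Apfel and Liang impose two conditions on the design, which we do not require:
\begin{itemize}
\item[(R)] $\gamma_S$ is nonsingular for every set $S$ of $P$ IVs.
\item[(F)] For every $q\ne0$, fewer than $\binom gP$ of these sets have $\gamma_S^{-1}\alpha_S=q$.
\end{itemize}
We measure plurality as follows.

\begin{definition}
The \emph{lead} $h^*$ is $g$ minus the largest size of a set $S\not\subseteq\V$ whose equations have a common solution in $\R^P$. If there is no such set, $h^*=g$. For $h\in\{1,\dots,g\}$, the \emph{margin} at lead $h$ is
\[
\delta_h=\min_{S\not\subseteq\V,\ |S|>g-h}\ \inf_{b\in\B}\ \max_{j\in S}
\frac{|\Gamma_j-\gamma_j'b|}{\sigma_j\sqrt{1+\|b\|^2}},
\]
with $\delta_h=\infty$ if $s=0$.
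\end{definition}

The generalized plurality rule of Mei et al.\ (2026) says that $\beta$ solves more equations than any other $b$, so it implies $h^*\ge1$. Conditions (R) and (F) also imply $h^*\ge1$. Indeed, if $b$ solved a set $S\not\subseteq\V$ with $|S|\ge g$, all $P$-subsets of $S$ would share $q=b-\beta\neq0$, contrary to (F).

The margin $\delta_1$ measures, in units of $\sigma_j$, how far the rows of the reduced form must move before a competing group ties with $\V$. We have $\delta_1\ge\delta_2\ge\cdots$. Only $\delta_1$ will matter for correct selection. The other margins govern the running time.

\section{IV Selection and Estimation Method}\label{sec:method}

AHC groups estimates, of which there are $\binom JP$. We group the $J$ instruments directly. Each IV is scored by the largest cluster that can be grown from it, and IVs with low scores are dropped until the rest pass a test.

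\subsection{Tests and Clusters}

Fix a critical value $\xi>0$. A set $T$ of IVs \emph{passes} if some $b\in\B$ has $|r_j(b)|\le\xi$ for all $j\in T$. This is a maximum-norm test of the overidentifying restrictions of $T$, with the other IVs as controls. The empty set passes.

If $T$ passes, its \emph{fit} $\hat b(T)$ is the unique such $b$ of least norm, and its \emph{cluster} is
\[
C(T)=\{j:|r_j(\hat b(T))|\le\xi\}.
\]
The cluster contains $T$ and passes. A \emph{call} on $T$ decides whether $T$ passes and, if so, returns $C(T)$. It takes one convex quadratic program in $P$ variables.

\subsection{Randomized Agglomeration for IV Selection}

\begin{algorithm}\label{alg:run}
A run from IV $j$
\begin{enumerate}
\item \textbf{Initialization:} Put $j$ first and the other IVs after it in uniformly random order. Let $T$ be empty.
\item \textbf{Joining:} Add the next IV to $T$. If $T$ passes, record $|C(T)|$.
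\item \textbf{Iteration:} Repeat Step 2 until $T$ fails or no IV is left. Return the largest recorded size, or $0$ if there is none.
\end{enumerate}
\end{algorithm}

If the added IV already belongs to the current cluster, the fit does not change and no call is needed. To decide how many runs are enough, define
\begin{equation}\label{eq:N}
N(s,h)=\frac{\binom{P+s+h-1}{P}}{\binom{P+h-1}{P}}=\prod_{i=0}^{P-1}\Big(1+\frac s{h+i}\Big).
\end{equation}
Fix $\eta\in(0,1)$ and let $L=\log(J^2/\eta)$.

\begin{algorithm}\label{alg:down}
Downward testing with a stopping rule. In round $t=1,2,\dots$:
\begin{enumerate}
\item Make one new independent run from each IV. Let the score $c_j$ be the largest value returned so far by a run from $j$.
\item Test the sets $A_k=\{j:c_j>k\}$ for $k=0,1,\dots$, and keep the first $k$ for which $A_k$ passes.
\item Put $\hat s=J-|A_k|$ and $\hat h=|A_k|-k$. If $\hat h\ge1$ and $t\ge N(\hat s,\hat h)L$, stop and return $\hat\V=A_k$.
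\item Otherwise, if $t\ge\binom{J+P-1}{P}L$, stop and return $\hat\V=\emptyset$.
\end{enumerate}
\end{algorithm}

Step 4 only ensures termination when the data show no clear plurality. Neither $s$ nor the lead is an input.

\subsection{Oracle Selection and Estimation}

\begin{theorem}[Selection in finite samples]\label{th:sel}
Let $h\in\{1,\dots,g\}$.
\begin{enumerate}[label=(\alph*)]
\item For any data set with
\begin{equation}\label{eq:event}
\max_{j\in\V}|r_j(\beta)|\le\xi,\qquad \xi+\max_j\|e_j\|<\delta_h,
\end{equation}
Algorithm \ref{alg:down} returns $\V$ within $\lceil N(s,h)L\rceil$ rounds, with probability at least $1-\eta$ over its random orders.
\item Under Assumption \ref{as:err}, the same holds with probability at least $1-3\eta$ given $Z$, provided that
\[
\xi\ge\omega_u\sqrt{2\log(2J/\eta)},\qquad \delta_h>\xi+2\omega\sqrt{P+\log(J/\eta)}.
\]
\item For any data, a round makes at most $J^2+J$ calls, and at most $J(3+P+P\log J)$ on average.
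\end{enumerate}
\end{theorem}

By \eqref{eq:N},
\[
N(s,h)\le\min\Big\{\binom{s+P}{P},\ \Big(1+\frac sh\Big)^P\Big\}.
\]
The cost is thus polynomial in $J$ if $s$ or $P$ is bounded, and also if both grow but $sP/h=O(\log J)$. If $P$ is fixed and the margin condition holds with $h$ proportional to $J$, the rounds in Theorem \ref{th:sel} take $O(J\log J\log(J/\eta))$ calls on average. The exponent of $J$ no longer depends on $P$.

For example, take $J=100$, $P=10$ and $s=20$. Under (R), any $b\ne\beta$ solves at most nine valid equations. Hence $h^*\ge51$ and $N(s,h^*)<28$, whereas AHC needs more than $10^{13}$ estimates.

Under Theorem \ref{th:sel}(b), any estimator or confidence set computed from $\hat\V$ equals its oracle version with probability at least $1-3\eta$. For fixed designs we obtain the following statement, which needs no tail condition.

\begin{theorem}[Oracle limit]\label{th:oracle}
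Fix $J$, $P$ and a design with $h^*\ge1$. Let $Z'Z/n\to_pQ$, positive definite, and $n^{-1/2}Z'(u,\varepsilon)=O_p(1)$. Let $\xi_n\to\infty$ and $\eta_n\to0$, and suppose that either
\begin{enumerate}[label=(\roman*)]
\item $\B=[-R_n,R_n]^P$, with $R_n\to\infty$ and $\xi_nR_n=o(\sqrt n)$, or
\item (R) holds, $\B=\R^P$ and $\xi_n=o(\sqrt n)$.
\end{enumerate}
Then, with probability tending to one, Algorithm \ref{alg:down} returns $\V$ within $\lceil N(s,h^*)L\rceil$ rounds. If also $\operatorname{rank}\gamma_\V=P$ and $n^{-1/2}Z'u\to_d\mathcal N(0,\sigma_u^2Q)$, the 2SLS estimator that uses $\hat\V$ and controls for the other IVs satisfies
\[
\sqrt n(\hat\beta_{\hat\V}-\beta)\to_d
\mathcal N\Big(0,\ \sigma_u^2\big[\gamma_\V'(Q_{\V\V}-Q_{\V\I}Q_{\I\I}^{-1}Q_{\I\V})\gamma_\V\big]^{-1}\Big).
\]
\end{theorem}

Case (ii) gives the conclusions of Theorems 1 and 2 of Apfel and Liang under their assumptions, with $\xi_n^2$ in the role of their critical value. In case (i), consistency alone is also available from the exhaustive search of Andrews (1999). The gain there is the cost.

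\section{Limits to IV Selection}\label{sec:limits}

The lower bounds are proved in the \emph{Gaussian model}. Here $Z$ is nonrandom and the rows $(v_i,\varepsilon_i')$ are i.i.d.\ $\mathcal N(0,\Omega)$, with $\Omega$ known and positive definite. The \emph{standard} Gaussian model has $Z'Z=nI$ and $\Omega=I$. Procedures may be randomized.

\subsection{The Margin Condition}

Consider a sequence of designs indexed by $n$. A \emph{neighbour} of it is a sequence with effects in $\B$, with at least as many valid IVs, and with a reduced form that differs by $O(n^{-1/2})$. The restriction on the number of valid IVs is needed, since no procedure can detect an arbitrarily small direct effect.

\begin{theorem}[Necessity of the margin]\label{th:margin}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item In the Gaussian model, fix $J$, $P$, $\Omega$ and a compact $\B$, and let $Z'Z/n\to Q$, positive definite. Take any sequence of designs with $g\ge P+1$.

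If $\delta_1\to\infty$, Algorithm \ref{alg:down} with $\xi_n\to\infty$, $\xi_n=o(\delta_1)$ and $\eta_n\to0$ selects consistently along every neighbour. Otherwise no procedure does so, even if only neighbours satisfying (R) and (F) for every $n$ are considered.
\item In the standard Gaussian model, let $\B=[-1,1]^P$ and consider designs with $\|\beta\|\le1$. With $\eta=1/J$ and $\xi=2\sqrt{\log(2J^2)}$, Algorithm \ref{alg:down} errs with probability at most $3/J$ whenever $\delta_1\ge7\sqrt{P+\log J}$.

Conversely, there are absolute constants $c>0$ and $J_0$ such that, for $J\ge\max(J_0,2P+2)$, every procedure errs with probability at least $1/2$ on some such design that satisfies (R), (F) and $\delta_1\ge c\sqrt{P+\log J}$.
\end{enumerate}
\end{theorem}

The term $\log J$ is the usual price of multiple testing. The term $P$ arises because exponentially many groups can each be one IV short of a tie.

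\subsection{Computational Cost}

A \emph{testing procedure} is one that sees the data only through the answers to calls, which it may choose adaptively. Algorithm \ref{alg:down} is one. So is the exhaustive search for the largest passing set.

\begin{theorem}[Necessity of the cost]\label{th:cost}
Consider the standard Gaussian model.
\begin{enumerate}[label=(\alph*)]
\item Fix any $s,P,h\ge1$. Let $J=s+P+h$, $\B=\R^P$, $\xi_n\to\infty$ and $\xi_n=o(\sqrt n)$. There is a design with $s$ invalid IVs and lead $h$, satisfying (R) and (F), with the following property. Suppose a testing procedure makes at most $m$ calls and, for all large $n$ and every relabelling of the IVs, returns $\V$ with probability at least $3/4$. Then
\[
m+1\ge\frac{N(s,h)}{2(P+1)}.
\]
\item Fix an integer $a\ge1$ and let $\B=[-1,1]^P$. Suppose that some procedure, given the reduced-form estimates to polynomially many digits, runs in time polynomial in $n$. Suppose also that, for all $J$ and $P$, it returns $\V$ with probability at least $3/4$ on every design with (R), (F) and $\delta_1\ge J^a$. Then $\mathrm{NP}=\mathrm{RP}$.
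\end{enumerate}
\end{theorem}

Part (a) is unconditional. Together with Theorem \ref{th:oracle}, it shows that $N(s,h)$ is the right number of calls up to a polynomial factor. Part (b) is weaker quantitatively but applies to all procedures. Its encoding of discrete choices by parallel equations follows Chin et al.\ (2018).

\section{Conclusion}\label{sec:concl}

Oracle selection with several endogenous regressors requires neither fixed dimensions nor an enumeration of the just-identified models. The margin of the valid group determines whether selection is possible, and its lead determines how many tests are needed.

Some questions remain open. In growing dimensions our threshold is optimal in the minimax sense, and particular designs may allow a smaller margin. The finite-sample critical value uses an upper bound on the scale of $u$. Finally, Theorem \ref{th:cost}(a) does not exclude a faster procedure that uses the estimates in other ways.

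\appendix

\section{Discussion of Weak Instruments}\label{app:weak}

Apfel and Liang argue heuristically that AHC discards invalid IVs whatever their strength, and they leave the theory open. The next example shows that this can fail where our method succeeds.

AHC repeatedly joins the two clusters of estimates that minimize $\frac{m_1m_2}{m_1+m_2}$ times the squared distance between their means, where $m_1,m_2$ are their sizes. For $K=1,2,\dots$ it then applies the Sargan test to the largest of $K$ clusters and stops at the first acceptance. Its critical value diverges and is $o(n)$.

\begin{proposition}
In the standard Gaussian model let $P=1$, $J=5$, $\beta=0$,
\[
\gamma=(1,1,n^{-1/2},n^{-1/2},n^{-1/2})',\qquad \alpha=(0,0,1,2,3)'.
\]
The probability that AHC selects $\{3,4,5\}$ as valid has a positive lower limit. Algorithm \ref{alg:down}, tuned as in Theorem \ref{th:oracle}(i), selects consistently.
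\end{proposition}

\begin{proof}
The event that $\sqrt n\hat\gamma_j/\alpha_j\in[1,1.1]$ for $j=3,4,5$ has a positive probability that does not depend on $n$. We work on this event and ignore events of vanishing probability. The estimates $\hat\Gamma_j/\hat\gamma_j$ tend to zero for $j=1,2$ and lie in $[0.9\sqrt n,1.01\sqrt n]$ for $j=3,4,5$. So the clusters at $K=2$ are $\{1,2\}$ and $\{3,4,5\}$.

At $K=1$ the 2SLS estimate tends to zero. The Sargan statistic divided by $n$ tends to $\|\alpha\|^2/(1+\|\alpha\|^2)$, and the test rejects.

At $K=2$ the 2SLS estimate $b$ is a weighted mean of the three large estimates, so $b\ge0.9\sqrt n$. The Sargan numerator is at most $n\sum_{j\ge3}\hat\Gamma_j^2=O_p(n)$. The denominator is at least $\|M_Z(v-\varepsilon b)\|^2/n=(1+b^2)(1+o_p(1))$. The statistic is therefore $O_p(1)$, and the test accepts.

For the second claim, $|\Gamma_j-\gamma_jb|\ge1/2$ for $j\ge3$, $|b|\le R_n$ and large $n$. Hence $\delta_1/\xi_n\to\infty$, and Theorem \ref{th:sel}(a) applies.
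\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Fits to random subsets}

The first lemma is standard.

\begin{lemma}\label{lem:helly}
Let $K$ and finitely many $K_i$, $i\in T$, be closed convex subsets of $\R^P$ with a common point. There is $B\subseteq T$ with $|B|\le P$ such that $K\cap\bigcap_{i\in B}K_i$ and $K\cap\bigcap_{i\in T}K_i$ have the same point of least norm.
\end{lemma}

\begin{proof}
Let $b^*$ be the least-norm point for $T$, and let $U=\{b\in K:\|b\|<\|b^*\|\}$. The convex sets $U$ and $K_i$, $i\in T$, have empty intersection. By Helly's theorem, so do at most $P+1$ of them. These include $U$, because $b^*$ lies in every $K_i$. Let $B$ index the others.
\end{proof}

The next lemma needs no general-position assumption on the constraints.

\begin{lemma}\label{lem:tail}
Let $K\subseteq\R^P$ be closed and convex, and let $W$ be a set of IVs. Suppose some point of $K$ has $|r_i|\le\xi$ for all $i\in W$. For $T\subseteq W$, let $b(T)$ be the least-norm point of $K$ with $|r_i|\le\xi$ for all $i\in T$, and let
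\[
\nu(T)=|\{i\in W:|r_i(b(T))|>\xi\}|.
\]
If $T$ contains each $i\in W$ independently with probability $p\in(0,1)$, then for every integer $h\ge1$,
\[
\Pr(\nu(T)<h)\ge\Pr\big(\mathrm{Bin}(P+h-1,p)\ge P\big).
\]
\end{lemma}

\begin{proof}
We perturb the constraints so that each fit has a unique minimal determining set, and then count these sets.

\emph{Part 1: Perturbation.} For $\tau\in(0,\infty)^W$, relax constraint $i$ to $|r_i|\le\xi+\tau_i$. Let $b_\tau(T)$ be the resulting least-norm point and $\phi_T(\tau)=\|b_\tau(T)\|^2$. We have $\|b_\tau(T)\|\le\|b(T)\|$, and every limit point as $\tau\to0$ meets the original constraints. Hence $b_\tau(T)\to b(T)$.

Each $\phi_T$ is finite and convex, so it is differentiable almost everywhere. We can therefore fix $\tau$, independently of $p$, so that for all $T\subseteq W$ the function $\phi_T$ is differentiable at $\tau$ and, for all $i\in W$,
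\begin{equation}\label{eq:viol}
|r_i(b(T))|>\xi\ \Longrightarrow\ |r_i(b_\tau(T))|>\xi+\tau_i .
\end{equation}

\emph{Part 2: Determining sets.} The relaxed constraints hold strictly at a point of $K$. By Slater's theorem there is a multiplier $\lambda\ge0$, supported in $T$, with
\[
\phi_T(\tau)=\min_{b\in K}\Big\{\|b\|^2+\sum_i\lambda_i\big(|r_i(b)|-\xi-\tau_i\big)\Big\}.
\]
For any such $\lambda$, the vector $-\lambda$ is a subgradient of $\phi_T$ at $\tau$. So $\lambda$ is unique. Call its support $B(T)$. Weak duality gives $\phi_{B(T)}(\tau)\ge\phi_T(\tau)$, and hence $b_\tau(B(T))=b_\tau(T)$.

If $B\subseteq T$ and $b_\tau(B)=b_\tau(T)$, the multiplier for $B$ is also one for $T$. Therefore
\begin{equation}\label{eq:basis}
B(T)=B(B)\subseteq B .
\end{equation}
In particular $B(B(T))=B(T)$, and Lemma \ref{lem:helly} gives $|B(T)|\le P$.

For $B$ in the range of $B(\cdot)$, let $X(B)\subseteq W$ be the set of relaxed constraints that $b_\tau(B)$ violates, and let $x(B)=|X(B)|$. Then
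\[
B(T)=B\iff B\subseteq T\subseteq W\setminus X(B).
\]
The forward direction holds because $b_\tau(B)=b_\tau(T)$ is feasible for $T$. For the converse, $b_\tau(B)$ is feasible for $T\supseteq B$, so it equals $b_\tau(T)$ and \eqref{eq:basis} applies.

\emph{Part 3: Counting.} With $q=1-p$, Part 2 gives $\Pr(B(T)=B)=p^{|B|}q^{x(B)}$. Summing over $B$ and dividing by $p^P$,
\[
\sum_Bq^{x(B)}(1-q)^{-(P-|B|)}=(1-q)^{-P}\qquad\text{for all }q\in(0,1).
\]
Each term on the left is a power series in $q$ with nonnegative coefficients, starting at degree $x(B)$. Keeping the degrees below $h$ on both sides shows that
\[
\sum_{m<h}\binom{P+m-1}{m}q^m\le\sum_{B:\,x(B)<h}q^{x(B)}p^{|B|-P}.
\]
Multiply by $p^P$. The left side becomes the probability that the $P$th success occurs within $P+h-1$ Bernoulli trials. The right side becomes $\Pr(x(B(T))<h)$. Finally, $\nu(T)\le x(B(T))$ by \eqref{eq:viol}.
\end{proof}

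\begin{lemma}\label{lem:run}
Suppose that $\V$ passes, $j\in\V$ and $1\le h\le g$. A run from $j$ returns a value above $g-h$ with probability at least $1/N(s,h)$.
\end{lemma}

\begin{proof}
If $s=0$, the run returns $g$. Otherwise, generate the order from independent uniform variables $U_i$, $i\ne j$, and let $p=\min_{i\in\I}U_i$. Put $W=\V\setminus\{j\}$ and $T=\{i\in W:U_i<p\}$. Given $p$, the set $T$ contains each element of $W$ independently with probability $p$.

All subsets of $\V$ pass, so the run records $|C(T\cup\{j\})|$. With $K=\{b\in\B:|r_j(b)|\le\xi\}$, this size is at least $g-\nu(T)$. By Lemma \ref{lem:tail}, the probability in question is at least
\[
E\,\Pr\big(\mathrm{Bin}(P+h-1,p)\ge P\mid p\big).
\]
Pool the $s$ variables $U_i$, $i\in\I$, with $P+h-1$ new uniforms. The display is the probability that the $P$ smallest are all new, which is $\binom{P+h-1}{P}/\binom{P+s+h-1}{P}$.
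\end{proof}

\subsection{Oracle properties}

\begin{proof}[Proof of Theorem \ref{th:sel}]
Parts 1--3 prove (a), Part 4 proves (b) and Part 5 proves (c).

\emph{Part 1: Which sets pass.} Assume \eqref{eq:event}. Then $\V$ passes. If $S$ passes at $b$, then for $j\in S$,
\[
\frac{|\Gamma_j-\gamma_j'b|}{\sigma_j\sqrt{1+\|b\|^2}}\le|r_j(b)|+\|e_j\|<\delta_h .
\]
By the definition of $\delta_h$,
\begin{equation}\label{eq:pass}
\text{every passing set lies in }\V\text{ or has at most }g-h\text{ elements.}
\end{equation}

Regard the orders for all rounds as drawn in advance. Let $G$ be the event that, for every $j\in\V$ and every $h'\in\{1,\dots,g\}$, we have $c_j>g-h'$ after $\lceil N(s,h')L\rceil$ rounds. By Lemma \ref{lem:run}, $\Pr(G^c)\le J^2e^{-L}=\eta$. We now work on $G$.

\emph{Part 2: Step 3 never returns a wrong set.} Suppose it returns $A_k$ in round $t$. By \eqref{eq:pass}, $|A_k|\le g$. So $h'=g-k$ satisfies $1\le\hat h\le h'\le g$. Since $s+h'=J-k=\hat s+\hat h$, the first formula in \eqref{eq:N} gives $N(s,h')\le N(\hat s,\hat h)$. Thus $t\ge\lceil N(s,h')L\rceil$, and every valid IV has $c_j>g-h'=k$. Hence $A_k\supseteq\V$, and so $A_k=\V$.

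\emph{Part 3: The algorithm stops in time.} Step 4 cannot apply before round $t=\lceil N(s,h)L\rceil$, because $s+h\le J$. Suppose this round is reached. Every valid IV then has $c_j>g-h$. Every cluster in a run from an invalid $j$ passes and contains $j$, so $c_j\le g-h$ by \eqref{eq:pass}. Therefore $A_{g-h}=\V$, and Step 2 keeps some $k\le g-h$.

The set $A_k$ contains $\V$ and passes, so it equals $\V$. Then $\hat s=s$ and $\hat h\ge h$. As $N$ is nonincreasing in its second argument, Step 3 stops.

\emph{Part 4: Probability of \eqref{eq:event}.} Condition on $Z$. Row $j$ of $(Z'Z)^{-1}Z'$, divided by $\sigma_j$, is a unit vector $(a_{ji})_{i\le n}$. We have $e_j=\sum_ia_{ji}(v_i,\varepsilon_i')'$ and, for $j\in\V$, $r_j(\beta)=\sum_ia_{ji}u_i$. Both inherit the bounds of Assumption \ref{as:err}. So for $j\in\V$,
\[
\Pr(|r_j(\beta)|>\xi)\le2e^{-\xi^2/(2\omega_u^2)}\le\eta/J .
\]
With an independent $\zeta\sim\mathcal N(0,I_{P+1})$,
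\[
Ee^{\|e_j\|^2/(4\omega^2)}=Ee^{\zeta'e_j/(\sqrt2\,\omega)}\le Ee^{\|\zeta\|^2/4}=2^{(P+1)/2}\le e^P .
\]
By Markov's inequality, $\|e_j\|>2\omega\sqrt{P+\log(J/\eta)}$ has probability at most $\eta/J$. Hence \eqref{eq:event} fails with probability at most $2\eta$.

\emph{Part 5: Calls.} A run makes at most $J$ calls. Apart from its first call and a final failing one, it makes a call only when the fit changes. Condition on the unordered set of the first $i$ IVs after $j$, and suppose it passes together with $j$. By Lemma \ref{lem:helly}, at most $P$ of these $i$ IVs change the fit when removed. The last of them is uniformly distributed, so it changed the fit with probability at most $P/i$.

A run therefore makes at most $2+P(1+\log J)$ calls on average. Step 2 of Algorithm \ref{alg:down} tests at most $J$ distinct nonempty sets. Adding these counts gives (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
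Here $\sqrt n\sigma_j$ has a positive probability limit, $e_j=O_p(1)$, and $r_j(\beta)=O_p(1)$ for $j\in\V$. Also $\beta\in\B$ for large $n$.

Let $S\not\subseteq\V$ with $|S|>g-h^*$. Then $\Gamma_S$ is outside the column space of $\gamma_S$, so $\max_{j\in S}|\Gamma_j-\gamma_j'b|$ is bounded away from zero over $\R^P$. In case (i), $\delta_{h^*}$ is therefore at least of order $\sqrt n/R_n$.

In case (ii), any $P$ equations are solvable, so $|S|>P$ and $(\Gamma_S,\gamma_S)$ has rank $P+1$. The maximum is then at least a constant times $\sqrt{1+\|b\|^2}$, and $\delta_{h^*}$ is at least of order $\sqrt n$.

In both cases \eqref{eq:event} holds with $h=h^*$ with probability tending to one, and Theorem \ref{th:sel}(a) applies. When $\hat\V=\V$,
\[
\hat\beta_{\hat\V}-\beta=(\hat\gamma_\V'Z_\V'M_{Z_\I}Z_\V\hat\gamma_\V)^{-1}\hat\gamma_\V'Z_\V'M_{Z_\I}u,
\]
and Slutsky's theorem gives the limit.
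\end{proof}

\subsection{Necessity of the margin}

\begin{lemma}\label{lem:generic}
Fix $\beta$ and $\alpha$ with $g\ge P+1$. For almost every $\gamma$, conditions (R) and (F) hold, and no set $S\not\subseteq\V$ of $P+1$ equations is solvable.
\end{lemma}

\begin{proof}
The determinants of $\gamma_S$ for $|S|=P$, and of $(\alpha_S,\gamma_S)$ for $|S|=P+1$ with $S\not\subseteq\V$, are nonzero polynomials in $\gamma$. Take $\gamma$ where none vanishes. This gives (R) and the last claim.

If two distinct $P$-sets shared a value $q\ne0$, some set $S$ of $P+1$ IVs would have $\alpha_S=\gamma_Sq\ne0$. This has been excluded. Since $1<\binom gP$, (F) follows.
\end{proof}

We use the lemma to perturb $\gamma$ while keeping $\beta$, $\alpha$ and hence $\V$ fixed. For fixed $\V$, moving each row $(\Gamma_j,\gamma_j')/\sigma_j$ by at most $d$ in norm changes $\delta_1$ by at most $d$. In the Gaussian model the law of the data is continuous in $(\Gamma,\gamma)$ in total variation. So (R) and (F) can be enforced with arbitrarily small changes to the margin and to all error probabilities.

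We also use two standard inequalities (Tsybakov, 2009, Chapter 2). If two laws have Kullback--Leibler divergence at most $\kappa$, the two error probabilities of any test sum to at least $e^{-\kappa}/2$. If $M\ge2$ laws have pairwise divergences at most $\kappa$, any rule for identifying the law errs with probability at least $1-(\kappa+\log2)/\log M$ under one of them (Fano).

\begin{proof}[Proof of Theorem \ref{th:margin}(a)]
Let $\delta_1\to\infty$, and take a neighbour with valid set $\tilde\V$ and effect $\tilde\beta$. If $\tilde\V\not\subseteq\V$ for infinitely many $n$, the choice $S=\tilde\V$, $b=\tilde\beta$ bounds $\delta_1$ along those $n$, a contradiction. Since $|\tilde\V|\ge g$, we have $\tilde\V=\V$ eventually. The neighbour's margin is then at least $\delta_1-O(1)$. As $\B$ is compact, both maxima in \eqref{eq:event} are $O_p(1)$, and Theorem \ref{th:sel}(a) applies.

Now let $\delta_1$ be bounded along a subsequence, and let $S$ and $b$ attain it. Along the subsequence, replace $\Gamma_j$ by $\gamma_j'b$ for $j\in S$, keep the rest of the reduced form, and take $b$ as the effect. The reduced form moves by $O(n^{-1/2})$. The new valid set contains $S$, so it differs from $\V$ and has at least $g$ elements. Off the subsequence, change nothing.

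Perturb both the old and the new sequence by at most $1/n$ using Lemma \ref{lem:generic}. This gives two neighbours that satisfy (R) and (F). Their laws have bounded divergence, and their valid sets differ infinitely often. No procedure is consistent along both.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:margin}(b)]
The first claim is Theorem \ref{th:sel}(b) with $\omega=1$ and $\omega_u=\sqrt2$, because
\[
2\sqrt{\log(2J^2)}+2\sqrt{P+2\log J}<7\sqrt{P+\log J}.
\]
For the converse, put $\Delta=c\sqrt{P+\log J}$. We build designs with distinct valid sets, $g\ge P+1$ and $\delta_1>\Delta$, for which Fano's bound is at least $2/3$. Lemma \ref{lem:generic} then completes the proof.

An IV with \emph{equation} $z'b=z_0$ and \emph{weight} $\Lambda$ has $\sqrt n(\Gamma_j,\gamma_j')=\Lambda(z_0,z')$. A \emph{null} IV has a zero row and is valid. Below, $\Lambda$ is taken as large as needed.

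\emph{Part 1: $P<\log J$.} Let $\beta=0$. For each $i\le P$ take two IVs with equation $b_i=0$ and weight $\Lambda$. The other $J-2P$ IVs are null, except for one with equation $0=1$ and weight $2\Delta$. The position of this IV indexes the designs.

A set $S\not\subseteq\V$ with $|S|\ge g=J-1$ contains the invalid IV and an equation $b_i=0$ for each $i$. The maximum in the definition of $\delta_1$ is at least $\sqrt2\Delta$ if $\|b\|\le1$, and at least $\Lambda/\sqrt{2P}$ otherwise. So $\delta_1>\Delta$.

For large $J$ there are at least $\sqrt J$ designs, with pairwise divergence $4\Delta^2\le8c^2\log J$. Fano's bound is at least $2/3$ for small $c$ and large $J_0$.

\emph{Part 2: A code defined by one equation.} Now let $P\ge\log J$, so that $P$ is large if $J_0$ is. Draw $w$ uniformly from $\{1,\dots,\lceil2^{P/2}\rceil\}^P$. A given nonzero $z\in\{-1,0,1\}^P$ has $w'z=0$ with probability at most $2^{-P/2}$. The number of such $z$ with at most $P/20$ nonzero entries is at most $2^{(H(1/20)+1/20)P}<2^{0.34P}$, where $H$ is the binary entropy. So we can fix a $w$ that is orthogonal to none of them.

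On $\{-1,1\}^P$, the function $w'x$ takes at most $P\lceil2^{P/2}\rceil+1$ values. For large $P$, some level set
\[
\mathcal X=\{x\in\{-1,1\}^P:w'x=w_0\}
\]
thus has at least $2^{P/3}$ elements. By the choice of $w$, any two of them differ in more than $P/20$ places.

\emph{Part 3: The designs.} For $x\in\mathcal X$, let $\beta=x/\sqrt P$ and take
\begin{itemize}
\item $2P+1$ strong IVs of weight $\Lambda$, with the pairs of equations $b_i=\pm1/\sqrt P$ and the equation $w'b=w_0/\sqrt P$;
\item one IV of weight $30\Delta$, with equation $x'b/\sqrt P=1$;
\item $J-2P-2$ null IVs.
\end{itemize}
Exactly one IV in each pair is invalid, so $s=P$ and $\V$ determines $x$. Only one row of the reduced form depends on $x$. Hence the pairwise divergences are at most $2(30\Delta)^2\le3600c^2P$. Since $\log|\mathcal X|\ge(P/3)\log2$, Fano's bound is again at least $2/3$.

It remains to bound the margin. Let $S\not\subseteq\V$ with $|S|\ge g$. Then $S$ contains at least $P+2$ IVs that are not null. If its strong equations have no common solution, the maximum in the definition of $\delta_1$ exceeds $2\Delta$ on the compact set $\B$ for large $\Lambda$.

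Otherwise $S$ contains at most one IV from each pair. It must then contain exactly one from each, and also the other two IVs that are not null. Its strong equations have the unique solution $\tilde x/\sqrt P$ for some $\tilde x\in\mathcal X$, and $\tilde x\ne x$ because $S\not\subseteq\V$.

If $\|b-\tilde x/\sqrt P\|>1/20$, a strong IV again makes the maximum exceed $2\Delta$. If not, then $\sqrt{1+\|b\|^2}\le1.45$ and
\[
1-\frac{x'b}{\sqrt P}\ge1-\frac{x'\tilde x}{P}-\frac1{20}>\frac1{20}.
\]
So $\delta_1\ge30\Delta/29>\Delta$.
\end{proof}

\subsection{Necessity of the cost}

\begin{proof}[Proof of Theorem \ref{th:cost}(a)]
We choose a design on which a call reveals nothing unless it consists of at least $P$ IVs, all of them valid.

\emph{Part 1: The design.} Fix $\beta\ne0$ and an $\alpha$ with $s$ nonzero entries, so that $g=P+h$. Take $\gamma$ as in Lemma \ref{lem:generic}. Then $h^*=g-P=h$.

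For $|T|\le P$, let $b_T$ be the least-norm solution of the equations in $T$. We may assume that $b_T$ solves no further equation, unless $|T|=P$ and $T\subseteq\V$. For $|T|=P$ this is part of Lemma \ref{lem:generic}. For $|T|<P$, the vector $b_T$ lies in the span of the $\gamma_i$, $i\in T$, which for almost every $\gamma_T$ does not contain $\beta$. Then, for $j\notin T$, the residual $\alpha_j+\gamma_j'(\beta-b_T)$ is nonzero for almost every $\gamma_j$.

\emph{Part 2: The answers.} Call $T$ a \emph{hit} if $T\subseteq\V$ and $|T|\ge P$. For $|T|\le P$, the fit is the least-norm solution of $\hat\gamma_Tb=\hat\Gamma_T+d$ for some $d$ with entries at most $\xi_n/\sqrt n$ in absolute value. As $\gamma_T$ has full row rank, $\hat b(T)\to_pb_T$. For $|T|>P$ and $T\not\subseteq\V$, the set $T$ fails with probability tending to one, by \eqref{eq:pass} and the proof of Theorem \ref{th:oracle}.

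So, with probability tending to one, every $T$ that is not a hit receives a default answer: it passes with $C(T)=T$ if $|T|\le P$, and it fails otherwise.

\emph{Part 3: Counting.} Relabel the IVs uniformly at random, and fix the procedure's own randomness. If given only default answers, the procedure produces a list of at most $m$ calls and one output. This list does not depend on $\V$. On the event of Part 2, the actual execution follows the list until a hit occurs, and a correct output is itself a hit. So success requires a hit in the list.

Each set in the list is a hit with probability at most $\binom gP/\binom JP=1/N(s,h+1)$. Letting $n\to\infty$ gives $m+1\ge\frac34N(s,h+1)$. By \eqref{eq:N},
\[
\frac{N(s,h+1)}{N(s,h)}=\frac{1+s/(h+P)}{1+s/h}\ge\frac h{h+P}\ge\frac1{P+1}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cost}(b)]
By Valiant and Vazirani (1986), $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every Boolean formula that has exactly one. The usual conversion to clauses of at most three literals preserves the number of solutions. Take such a formula with $P$ variables, $m\ge1$ clauses and unique solution $\beta\in\{0,1\}^P$.

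For each variable, create a block of two IVs with equations $b_i=0$ and $b_i=1$. For each clause, let $\ell(b)$ be the sum of its literals, written as $b_i$ or $1-b_i$, and create a block of three IVs with equations $\ell(b)=1,2,3$. Give all IVs weight $\sqrt n$. Then $J=2P+3m$ and $g=P+m$, and the reduced form can be written down without knowing $\beta$.

Suppose $|S|\ge g$ and $|\Gamma_j-\gamma_j'b|\le1/5$ for all $j\in S$. Then $S$ has at most one IV from each block, and hence exactly one. Its variable equations define $x\in\{0,1\}^P$ with $|b_i-x_i|\le1/5$. Each of its clause equations has an integer residual at $x$ of absolute value at most $4/5$, so $x$ solves it. Thus $x=\beta$ and $S=\V$.

It follows that $\delta_1\ge\sqrt n/(5\sqrt{1+P})$, which equals $2J^a$ for $n=100(P+1)J^{2a}$. By Lemma \ref{lem:generic}, there is an arbitrarily close design with the same $\V$ that satisfies (R), (F) and $\delta_1\ge J^a$.

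The estimates are the known reduced form plus independent $\mathcal N(0,1/n)$ noise. Their rounded values can be simulated in polynomial time, to within $1/100$ in total variation. On this input the procedure returns $\V$ with probability above $1/2$, and $\V$ reveals $\beta$.
\end{proof}

\end{document}
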